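# Noise-Free Convergence Generically Implies Input-to-State Stability in Periodic Event-Triggered Control of LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic event-triggered control (PETC) of linear time-invariant (LTI) systems is known to be input-to-state stable (ISS) under disturbances and noise if a non-deterministic relaxation of the noise-free loop is globally exponentially stable (GES). We show that, generically, much less is needed. Consider output-feedback PETC with a relative threshold in $(0,1)$, whose controller discretizes a continuous-time design. Assume that the design passes an eigenvector test, which holds for almost all data. Then, for all but countably many checking periods, mere convergence of the noise-free solutions of the implemented rule implies exponential ISS and $\mathcal L_p$ stability. The noise-free guarantee on the average inter-sample time also survives, to any given accuracy, while the state is large enough relative to the perturbations. For algebraic data, zero-order-hold discretization, and nonsingular diagonalizable open-loop matrices, no algebraic period is exceptional. In general, exceptions exist: we give a GES loop that diverges under an arbitrarily small sensor bias.

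## 1 Introduction

Event-triggered control (ETC) and self-triggered control (STC) save communication by closing a feedback loop only at selected instants. In ETC, data are sent when the held values have drifted too far from the current ones [18]. In PETC, this test is made once every checking period $h$ [8]. In STC, the controller predicts the outcome of such a test and schedules the next sample in advance [11]. The resulting closed loops are discontinuous, so their stability need not survive measurement noise.

For output-feedback PETC of LTI systems, Gleizer and Mazo [4, Theorem 2] proved that GES implies ISS and $\mathcal L_p$ stability with respect to disturbances, noise, and a margin in the triggering condition. Their proof applies the theory of homogeneous hybrid systems [12] to a model that may either transmit or hold whenever the triggering condition is met with equality. We call this situation a *tie*. Their hypothesis is therefore one exponential bound, valid for all initial states and all ways of resolving ties. The implemented rule resolves ties in only one way, and for general discontinuous systems even GES does not imply ISS [10].

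Related results leave this gap open. Asymptotic and exponential stability are equivalent for conewise linear inclusions [15], but that result again concerns the relaxed model. Invariant measures on the sphere are used in [16] to study the stability of piecewise linear maps that are continuous. The noise-robust ETC of [14] modifies the triggering rule and requires a Lyapunov function and a known noise bound. Periodic sampling patterns of PETC are related to invariant subspaces in [5, 6]. In [5], the smallest average inter-sample time of state-feedback PETC, when certified by such a pattern, is also shown to be robust to small model errors under regularity conditions. To our knowledge, no earlier result derives ISS from convergence of the implemented PETC alone.

Our main contribution, Theorem 3, does so under an eigenvector test on the continuous-time design, for every relative threshold in $(0,1)$ and all but countably many $h$. For these loops it improves on [4, Theorem 2] in three ways:

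1. The hypothesis concerns only the implemented rule.
2. The hypothesis is pointwise convergence, with no rate, uniformity, or Lyapunov stability assumed.
3. The conclusion covers the sampling performance as well as the state.

For an explicit class of loops with algebraic data, the theorem covers every rational $h$. Section 4 transfers the ISS estimate to STC, with the prediction uncertainty as an extra input. Section 5 shows that exceptional periods exist.

The proof shows that a recurrent tie forces a periodic one, and that periodic ties occur only at countably many $h$. Excluding special orbits through a discontinuity by genericity is familiar from piecewise contractions [13]. The Lindemann–Weierstrass theorem has been applied to matrix exponentials in formal verification [2]. The new steps are Lemmas 3 and 4.

### 1.1 Notation

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The Euclidean norm and its induced norm are $|\cdot|$, and $\|\cdot\|_p$ is the $\mathcal L_p$ or $\ell_p$ norm. The space of real symmetric $n\times n$ matrices is $\mathbb S^n$. The transpose $x^{\mathsf T}$ involves **no conjugation**, even for complex $x$. Countable sets may be finite or empty.

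## 2 Preliminaries

### 2.1 Algebraic tools

We use two classical results.

**Theorem 1** (Elimination, [7, Theorem I.5.7A]). *Given $m,n\in\mathbb N$, there are finitely many integer polynomials in the entries of $X_1,\dots,X_m\in\mathbb S^n$ that all vanish if and only if the forms $x^{\mathsf T}X_jx$ have a common zero in $\mathbb C^n\setminus\{0\}$.*

**Theorem 2** (Lindemann–Weierstrass, [3, Theorem 1.4]). *If $\beta_1,\dots,\beta_r$ are distinct algebraic numbers and $c_1,\dots,c_r$ are nonzero algebraic numbers, $r\ge1$, then $\sum_i c_ie^{\beta_i}\ne0$.*

### 2.2 Invariant measures

Let $S$ be a continuous self-map of a nonempty compact metric space $\Omega$. For a continuous $f:\Omega\to\mathbb R$, put $f_b=\sum_{i<b}f\circ S^i$. Measures are Borel probability measures; see [19] for the recurrence and ergodic theorems. The next lemma combines known arguments from [1, 9] and [17]. A proof is included in Appendix A.

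**Lemma 1.** *If $f_b\to-\infty$ almost everywhere for every ergodic $S$-invariant measure, then $\max_\Omega f_q<0$ for some $q\in\mathbb N$.*

## 3 Problem definition and stability results

Following [4], consider the plant and controller

$$
\begin{aligned}
\dot\xi_p&=A_p\xi_p+B_p\hat\upsilon+E\omega, & \psi(k)&=C_p\xi_p(hk)+\nu(k),\\
\xi_c(k+1)&=A_c\xi_c(k)+B_c\hat\psi, & \upsilon(k)&=C_c\xi_c(k)+D_c\hat\psi .
\end{aligned}
$$

Here $\omega$ is a locally integrable disturbance and $\nu$ is measurement noise. The signals $\hat\psi$ and $\hat\upsilon$ are the most recently transmitted values of $\psi$ and $\upsilon$. Static controllers are allowed.

Let $\xi(k)=(\xi_p(hk),\xi_c(k))\in\mathbb R^n$, and let $\hat\zeta(k)$ be the pair $(\hat\psi,\hat\upsilon)$ held just before time $hk$. A transmission at that time replaces it by

$$
\zeta(k)=Z\xi(k)+G\nu(k),\qquad
Z=\begin{bmatrix}C_p&0\\ D_cC_p&C_c\end{bmatrix},\quad
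G=\begin{bmatrix}I\\ D_c\end{bmatrix}.
$$

Write $s(k)=1$ for a transmission and $s(k)=0$ for a hold. Then $\xi(k+1)=\Phi\xi(k)+\Gamma\hat\zeta(k+1)+w(k)$, where $w(k)$ is the contribution of $\omega$ and

$$
\Phi=\begin{bmatrix}e^{A_ph}&0\\0&A_c\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}0&\int_0^he^{A_pt}B_p\,dt\\ B_c&0\end{bmatrix}.
$$

Without perturbations, the state $\chi=(\xi,\hat\zeta)$ obeys $\chi(k+1)=F_{s(k)}\chi(k)$, with

$$
F_0(x,\hat z)=(\Phi x+\Gamma\hat z,\ \hat z),\qquad F_1(x,\hat z)=(\Phi x+\Gamma Zx,\ Zx).
$$

### 3.1 Triggering mechanism and its relaxation

Fix $\sigma\in(0,1)$ and a maximum inter-sample time $\bar\kappa\in\mathbb N\cup\{\infty\}$. Let $\tau(k)\in\{1,\dots,\bar\kappa\}$ count the periods since the last transmission. This timer is omitted if $\bar\kappa=\infty$. With $\eta(z,\hat z)=|z-\hat z|^2-\sigma^2|z|^2$, the PETC rule is

$$
s(k)=1\iff \eta(\zeta(k),\hat\zeta(k))>\epsilon(k)^2\ \text{ or }\ \tau(k)=\bar\kappa. \tag{1}
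$$

As in the hybrid model of [4], the margin $\epsilon(k)\ge0$ is treated as an input. The size of all inputs is

$$
\delta(k)=\int_{hk}^{hk+h}|\omega(t)|\,dt+|\nu(k)|+\epsilon(k).
$$

A *nominal solution* is a solution of (1) with $\delta\equiv0$, from any $\chi(0)$ and $\tau(0)$.

**Definition 1.** Let $\lambda\in(0,1]$. A solution is *$\lambda$-convergent* if $\lambda^{-k}\chi(k)\to0$. The PETC is *$\lambda$-ISS* if there are $K\geq1$ and $\mu\in(0,\lambda)$ such that all solutions satisfy

$$
|\chi(k)|\le K\mu^k|\chi(0)|+K\sum_{j<k}\mu^{k-1-j}\delta(j). \tag{2}
$$

Estimate (2) gives exponential ISS with a linear gain. By Young's and Hölder's inequalities, it also gives, for all $p\in[1,\infty]$,

$$
\|\chi\|_p\le\frac K{1-\mu}\Big(|\chi(0)|+h^{1-1/p}\|\omega\|_p+\|\nu\|_p+\|\epsilon\|_p\Big).
$$

On $[hk,hk+h]$ the plant state is bounded by a constant times $|\chi(k)|+\delta(k)$, so both properties extend to continuous time.

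**Problem 1.** Determine when $\lambda$-convergence of all nominal solutions implies $\lambda$-ISS.

Put $\eta_0(\chi)=\eta(Z\xi,\hat\zeta)$. The next definition collects all perturbations in one sequence.

**Definition 2.** Given $d:\mathbb N_0\to[0,\infty)$, a *$d$-solution* is a sequence $(\chi,s)$, with its timer, such that for all $k$

$$
\begin{aligned}
&|\chi(k+1)-F_{s(k)}\chi(k)|\le d(k),\\
&s(k)=0\implies\tau(k)<\bar\kappa\ \text{ and }\ \eta_0(\chi(k))\le d(k)\big(|\chi(k)|+d(k)\big),\\
&s(k)=1\implies\tau(k)=\bar\kappa\ \text{ or }\ \eta_0(\chi(k))\ge-d(k)\big(|\chi(k)|+d(k)\big).
\end{aligned}
$$

A *relaxed solution* is a $d$-solution with $d\equiv0$.

For $\bar\kappa=\infty$, relaxed solutions are the unperturbed solutions of the hybrid PETC model of [4], read at the checking instants. The next two statements hold for every $h$. They are proved in Appendix B.

**Lemma 2.** *If all relaxed solutions are $\lambda$-convergent, there are $K\ge1$ and $\mu\in(0,\lambda)$ such that, for every $d$, all $d$-solutions satisfy (2) with $d$ in place of $\delta$.*

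**Proposition 1.** *The PETC is $\lambda$-ISS if and only if all relaxed solutions are $\lambda$-convergent.*

**Remark 1.** The "if" part is a mild sharpening of the PETC case of [4, Theorem 2], by a standard compactness argument (compare [12, 15]). The "only if" part shows that Problem 1 can be solved only by controlling the ties.

### 3.2 Resonant periods

Suppose that a noise-free transmission occurs at $\xi=x$. After $\kappa$ periods with no perturbation and no further transmission, $\chi=(M(\kappa)x,Zx)$ and $\eta_0(\chi)=x^{\mathsf T}N(\kappa)x$, where

$$
\begin{aligned}
M(\kappa)&=\Phi^\kappa+\sum_{j<\kappa}\Phi^j\Gamma Z,\\
N(\kappa)&=(M(\kappa)-I)^{\mathsf T}Z^{\mathsf T}Z(M(\kappa)-I)-\sigma^2M(\kappa)^{\mathsf T}Z^{\mathsf T}ZM(\kappa).
\end{aligned}
$$

**Definition 3.** The period $h$ is *resonant* if there is a nonempty word $(\kappa_0,\dots,\kappa_{r-1})$ of positive integers for which $P=M(\kappa_{r-1})\cdots M(\kappa_0)$ is singular, or for which some $x\in\mathbb R^n\setminus\{0\}$ satisfies

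$$
(P^jx)^{\mathsf T}N(\kappa_0)P^jx=0\qquad\text{for all }j\in\mathbb N_0. \tag{3}
$$

The set $\mathcal H$ of resonant periods does not depend on $\bar\kappa$ or $E$. To vary $h$, we must specify how the controller depends on it.

**Assumption 1.** The controller matrices are real-analytic functions of $h\in(0,\bar h)$, where $\bar h\le\infty$. As $h\to0$,

$$
A_c=I+hA_0+O(h^2),\quad B_c=hB_0+O(h^2),\quad C_c=C_0+O(h),\quad D_c=D_0+O(h).
$$

This covers the Euler, Tustin, and zero-order-hold discretizations of a continuous-time controller $(A_0,B_0,C_0,D_0)$. The continuous-time loop has the matrices

$$
A_{cl}=\begin{bmatrix}A_p+B_pD_0C_p&B_pC_0\\B_0C_p&A_0\end{bmatrix},\qquad
Z_0=\begin{bmatrix}C_p&0\\D_0C_p&C_0\end{bmatrix}.
$$

**Assumption 2.** Every eigenvector $v\in\mathbb C^n$ of $A_{cl}$ satisfies $(Z_0v)^{\mathsf T}Z_0v\ne0$.

**Remark 2.** Assumption 2 holds on an open set of data of full measure (Appendix C). It holds whenever $(A_{cl},Z_0)$ is observable and the poles are real and distinct. It also holds for *every* observable single-output plant with a static gain, since then $(Z_0v)^{\mathsf T}Z_0v=(1+|D_0|^2)(C_pv)^2$. It fails if $A_{cl}$ has an eigenspace of dimension two or more. We do not require $A_{cl}$ to be Hurwitz.

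A countable set could still contain all rational periods. The following optional assumption rules this out.

**Assumption 3.** The number $\sigma$ and the entries of $A_p,B_p,C_p,A_0,B_0,C_0,D_0$ are algebraic. The matrix $A_p$, and $A_0$ if the controller is dynamic, are nonsingular and diagonalizable over $\mathbb C$. The discretization is by zero-order hold: $A_c=e^{A_0h}$, $B_c=\int_0^he^{A_0t}B_0\,dt$, $C_c=C_0$, $D_c=D_0$.

**Lemma 3.** *Under Assumptions 1 and 2, $\mathcal H$ is countable. If Assumption 3 also holds, $\mathcal H$ contains no algebraic number.*

The proof is in Appendix C.

### 3.3 Stability results

We say that a solution *issues from* $x$ if it starts at $k=1$ with $\chi(1)=(M(1)x,Zx)$ and $\tau(1)=1$, as after a transmission at $k=0$. Denote its transmission times by $k_1<k_2<\cdots$. As in [5], the smallest average inter-sample time, measured in periods, is

$$
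\kappa_*=\inf_{x\ne0}\ \liminf_{b\to\infty}\frac{k_b}{b},
$$

where $k_b$ refers to the nominal solution issuing from $x$. The following lemma is proved in Appendix D.

**Lemma 4.** *Let $h$ be nonresonant, and let all nominal solutions be $\lambda$-convergent. Then:*

*(a) all relaxed solutions are $\lambda$-convergent;*

*(b) $\kappa_*<\infty$, and for every $\vartheta>0$ there is $q\in\mathbb N$ such that every relaxed solution issuing from a nonzero $x$ has $k_q>q(\kappa_*-\vartheta)$.*

We can now state the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\sigma\in(0,1)$. There is a countable set $\mathcal H$ such that the following hold for all $h\in(0,\bar h)\setminus\mathcal H$ and all $\bar\kappa\in\mathbb N\cup\{\infty\}$.*

*(i) For every $\lambda\in(0,1]$, the PETC is $\lambda$-ISS if and only if every nominal solution is $\lambda$-convergent. In particular, if every nominal solution tends to zero, the PETC is GES, exponentially ISS, and $\mathcal L_p$ stable for all $p\in[1,\infty]$ with respect to $(\omega,\nu,\epsilon)$.*

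*(ii) If every nominal solution tends to zero, then for every $\vartheta>0$ there are $q\in\mathbb N$ and $\gamma>0$ with this property: after any transmission at which $|\xi(k)|>\gamma\|\delta\|_\infty$, the next $q$ inter-sample times average more than $\kappa_*-\vartheta$. A transmission that never occurs counts as an infinite inter-sample time.*

*If Assumption 3 also holds, (i) and (ii) hold for every algebraic $h\in(0,\bar h)$.*

*Proof.* Take the set $\mathcal H$ of resonant periods. Lemma 3 gives its countability and the last assertion. In (i), necessity follows from (2), and sufficiency follows from Lemma 4(a) and Proposition 1.

For (ii), take $q$ from Lemma 4(b) and suppose that no $\gamma$ works. After shifting time and scaling, we obtain for each $i\in\mathbb N$ a solution that transmits at $0$ and has

$$
|\xi(0)|=1,\qquad \|\delta\|_\infty<1/i,\qquad k_q\le q(\kappa_*-\vartheta).
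$$

These are $c\delta$-solutions for a fixed $c$ (Appendix B). The map $F_1$ ignores the held value, so their states at each $k\ge1$ are bounded in $i$. Along a diagonal subsequence, $\xi(0)$ tends to a unit vector $x$, each $\chi(k)$ with $k\geq1$ converges, and each $s(k)$ is eventually constant. The limit is a relaxed solution issuing from $x$ with $k_q\le q(\kappa_*-\vartheta)$. This contradicts Lemma 4(b). ∎

**Remark 3.** The proofs of (i) and (ii) use only that $h$ is nonresonant. For *fixed* $h$ and $\sigma$, this is true for Lebesgue-almost every plant and discrete-time controller (Appendix C).

## 4 Self-triggered control implementation

An STC replaces $\eta(\zeta(k),\hat\zeta(k))$ in (1) by a number $\bar\eta(k)$ computed at the preceding transmission. Suppose that it is based on a prediction $\tilde\zeta(k)$ with uncertainty $\rho(k)\ge0$, in the sense that at every $k$

$$
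|\zeta-\tilde\zeta|\le\rho,\qquad
|\bar\eta-\eta(\tilde\zeta,\hat\zeta)|\le\rho\big(|\tilde\zeta|+|\hat\zeta|+\rho\big). \tag{4}
$$

The ellipsoidal bound of [4, Theorem 3], written for the signal $\zeta$ above, has this form. Its first term is $\eta(\tilde\zeta,\hat\zeta)$. If $a$ is the largest semi-axis of its ellipsoids, three further terms are $O(a(|\tilde\zeta|+|\hat\zeta|))$ and the remaining six are $O(a^2)$. Hence $\rho$ can be taken proportional to $a$.

**Corollary 1.** *Suppose that the PETC is $\lambda$-ISS, which for nonresonant $h$ only requires $\lambda$-convergence of its nominal solutions. Then every STC satisfying (4) obeys an estimate (2) with $\delta+\rho$ in place of $\delta$.*

*Proof.* We have $|\tilde\zeta-Z\xi|\le\rho+|G||\nu|$. Since $\eta$ is quadratic, (4) gives

$$
|\bar\eta-\eta_0(\chi)|\le c(\delta+\rho)(|\chi|+\delta+\rho)
$$

for a constant $c$. Thus the solutions of the STC are $c'(\delta+\rho)$-solutions for a constant $c'$. Apply Proposition 1 and Lemma 2. ∎

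**Remark 4.** The STC model of [4] permits a transmission at any check. Its GES therefore requires, among other things, stability of periodic sampling with period $h$. Corollary 1 does not require this, but its estimate contains $\rho$, which must be bounded separately.

## 5 Numerical examples

All values in this section are exact.

**A loop with no algebraic exception.** Consider the plant and gain of [18],

$$
A_p=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\quad B_p=\begin{bmatrix}0\\1\end{bmatrix},\quad C_p=I,\quad D_c=\begin{bmatrix}1&-4\end{bmatrix}.
$$

The eigenvalues of $A_p$ are $1$ and $2$. The eigenvectors of $A_{cl}$ are the multiples of $v=(1,\alpha)$ with $\alpha^2+\alpha+1=0$, and

$$
(Z_0v)^{\mathsf T}Z_0v=1+\alpha^2+(1-4\alpha)^2=-15-25\alpha\ne0 .
$$

Hence nominal convergence and exponential ISS are equivalent for all rational $h>0$, all rational $\sigma\in(0,1)$, and all $\bar\kappa$.

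**An exceptional period.** Take a static controller, $C_p=D_c=I$, and

$$
A_p=\begin{bmatrix}\ln3&-\pi\\ \pi&\ln3\end{bmatrix},\qquad B_p=-A_p\operatorname{diag}\big(\tfrac{17}{16},\tfrac{33}{32}\big).
$$

Then $A_{cl}=-A_p\operatorname{diag}(\frac1{16},\frac1{32})$ is Hurwitz. The form $(Z_0v)^{\mathsf T}Z_0v=2v^{\mathsf T}v$ vanishes only on multiples of $(1,\pm\mathrm i)$, and these are not eigenvectors of $A_{cl}$. So Assumptions 1 and 2 hold.

Let $h=1$, $\sigma=1/5$, and $2\le\bar\kappa<\infty$. Then $\Phi=-3I$, $\Gamma Z=\operatorname{diag}(\frac{17}4,\frac{33}8)$, and

$$
\begin{aligned}
M(1)&=\operatorname{diag}\big(\tfrac54,\tfrac98\big), & N(1)&=\operatorname{diag}\big(0,-\tfrac7{100}\big),\\
M(2)&=\operatorname{diag}\big(\tfrac12,\tfrac34\big), & N(2)&=\operatorname{diag}\big(\tfrac{12}{25},\tfrac2{25}\big).
\end{aligned}
$$

A nominal solution transmits within $\bar\kappa$ periods. Afterwards it is either zero or transmits exactly every second period. The implemented loop is therefore GES, with $\kappa_*=2$.

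Now let $\chi(0)=0$, $\omega\equiv0$, $\epsilon\equiv0$, and $\nu\equiv(\beta,0)$ with any $\beta>0$. The second coordinate stays zero, and there is a transmission at $k=0$. If a measurement with first coordinate $y>0$ is transmitted, the next one has first coordinate

$$
y^+=-3(y-\beta)+\tfrac{17}4y+\beta=\tfrac54y+4\beta .
$$

Then $y^+-y>y^+/5$, so it is transmitted too. By induction, the loop transmits at every check and diverges exponentially.

Both parts of Theorem 3 thus fail at this period. The example also shows that the hypothesis of [4, Theorem 2] must be read as GES of the non-deterministic model, as in its proof.

With $\sigma=1/4$ instead, $N(1)$ is negative definite and $N(2)$ is positive definite. All relaxed solutions then converge, so Proposition 1 and Corollary 1 apply, although periodic sampling with period $h$ is unstable.

## 6 Conclusions

Under an eigenvector test on the continuous-time design, and for all but countably many checking periods, relative-threshold PETC tolerates disturbances and noise as soon as its noise-free solutions converge. The exceptional periods cannot be dropped in general, but under Assumption 3 none of them is algebraic.

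The constants come from compactness. They are not explicit, and we do not claim that they are uniform in $h$. It remains open whether Theorem 3 holds without Assumption 2, which would cover, for instance, loops made of identical decoupled subsystems.

## A Proof of Lemma 1

Let $\mathsf m$ be ergodic, and put

$$
\mathcal A_i=\{y\in\Omega: f_b(y)\le-1/i\text{ for all }b\ge1\}.
$$

If $f_b(y)\to-\infty$, let $b\geq0$ be the last index at which $f_b(y)$ is maximal. Then $S^by\in\mathcal A_i$ for some $i$. By invariance, $\mathsf m(\mathcal A_i)>0$ for some $i$.

By Birkhoff's theorem, for almost every $y$ we have $f_b(y)/b\to\int f\,d\mathsf m$, and the successive visit times $b_j$ to $\mathcal A_i$ satisfy $j/b_j\to\mathsf m(\mathcal A_i)$. Since $f_{b_{j+1}}(y)\le f_{b_j}(y)-1/i$, we obtain

$$
\int f\,d\mathsf m\le-\mathsf m(\mathcal A_i)/i<0 .
$$

By ergodic decomposition, $f$ has a negative integral for every invariant measure.

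Suppose that for every $q$ some $y_q$ has $f_q(y_q)\ge0$. A weak limit point of the empirical measures of $y_q,\dots,S^{q-1}y_q$ is invariant and gives $f$ a nonnegative integral. This is a contradiction. ∎

## B Proofs of Lemma 2 and Proposition 1

*Proof of Lemma 2.* Definition 2 is invariant under time shifts and under multiplying $\chi$ and $d$ by the same positive number. With $\Lambda=\max(1,|F_0|,|F_1|)$, every $d$-solution satisfies

$$
|\chi(k)|\le\Lambda^k\Big(|\chi(0)|+\sum_{j<k}d(j)\Big). \tag{5}
$$

We claim that, for some $\ell\in\mathbb N$, every $d$-solution with $\max_{j<\ell}d(j)\le|\chi(0)|/\ell$ has $|\chi(k)|\le\frac12\lambda^k|\chi(0)|$ for some $k\in\{1,\dots,\ell\}$.

Otherwise there is a counterexample for each $\ell$. It has $\chi(0)\ne0$, so we may scale it to $|\chi(0)|=1$. By (5), along a diagonal subsequence each $\chi(k)$ converges, and each decision and timer value is eventually constant. The limit is a relaxed solution with $|\chi(k)|\ge\lambda^k/2$ for all $k$, contrary to the hypothesis. This proves the claim.

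Set $\mu=2^{-1/\ell}\lambda$ and $C=(\ell+1)\Lambda^\ell$. Every $d$-solution has some $k\in\{1,\dots,\ell\}$ with

$$
|\chi(k)|\le\mu^k|\chi(0)|+C\sum_{j<k}d(j).
$$

Indeed, either the claim applies, or $|\chi(0)|<\ell\sum_{j<\ell}d(j)$ and we use (5) with $k=\ell$.

Put $a(k)=\mu^{-k}|\chi(k)|$ and $e(j)=\mu^{-j-1}d(j)$. Repeating this step gives times $0=l_0<l_1<\cdots$, with gaps at most $\ell$, such that

$$
a(l_{i+1})\le a(l_i)+C\mu^{-\ell}\sum_{l_i\le j<l_{i+1}}e(j).
$$

For $l_i\le k<l_{i+1}$, (5) gives $a(k)\le(\Lambda/\mu)^\ell\big(a(l_i)+\sum_{l_i\le j<k}e(j)\big)$. Summing over $i$ yields $a(k)\le K\big(a(0)+\sum_{j<k}e(j)\big)$ with $K=C\Lambda^\ell\mu^{-2\ell}$, which is the required estimate. ∎

*Proof of Proposition 1.* Expanding $\eta$ gives

$$
\eta(\zeta,\hat\zeta)=\eta_0(\chi)+2\big((1-\sigma^2)Z\xi-\hat\zeta\big)^{\mathsf T}G\nu+(1-\sigma^2)|G\nu|^2. \tag{6}
$$

Also, $\chi(k+1)-F_{s(k)}\chi(k)=(w+s\Gamma G\nu,\ sG\nu)$, evaluated at $k$. Hence every solution of (1) is a $c\delta$-solution for a fixed constant $c$. Lemma 2 gives sufficiency.

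For necessity, fix a relaxed solution $(\chi,s)$. For each $i\in\mathbb N$ we build a solution $\chi_i$ of (1) with $\omega\equiv0$, the same initial data, and the same decisions. At step $k$, put

$$
a=|\eta_0(\chi_i(k))-\eta_0(\chi(k))|+1/i .
$$

- If $s(k)=0$, take $\nu(k)=0$ and $\epsilon(k)^2=a$. Then $\eta\le\epsilon(k)^2$ and $\tau(k)<\bar\kappa$, so there is no transmission.
- If $s(k)=1$, take $\epsilon(k)=0$ and $\nu(k)$ with $(1-\sigma^2)|G\nu(k)|^2=a$. Choose its sign so that the middle term of (6) is nonnegative. Then $\eta\ge\eta_0(\chi(k))+1/i$, which is positive unless $\tau(k)=\bar\kappa$. In both cases there is a transmission.

By induction on $k$, $\chi_i(k)\to\chi(k)$ and the inputs at step $k$ tend to zero as $i\to\infty$. Passing to the limit in (2) gives $|\chi(k)|\le K\mu^k|\chi(0)|$ with $\mu<\lambda$. ∎

## C Proof of Lemma 3

Let $m=n(n+1)/2$ and $R=Z_0^{\mathsf T}Z_0$. Define the operator $L$ on $\mathbb S^n$ by $L(X)=A_{cl}^{\mathsf T}X+XA_{cl}$.

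**Step 1: the forms $x^{\mathsf T}L^j(R)x$, $0\le j<m$, have no common zero in $\mathbb C^n\setminus\{0\}$.** Suppose that $x$ is one. By the Cayley–Hamilton theorem, the forms vanish at $x$ for all $j$. They are the derivatives at $t=0$ of

$$
\varphi(t)=(Z_0e^{A_{cl}t}x)^{\mathsf T}Z_0e^{A_{cl}t}x,
$$

so $\varphi\equiv0$. Write $e^{A_{cl}t}x=\sum_\alpha e^{\alpha t}p_\alpha(t)$, with distinct eigenvalues $\alpha$ and nonzero vector polynomials $p_\alpha$. The leading coefficient of each $p_\alpha$ is an eigenvector.

Choose the largest $\alpha$ in this sum, ordering first by real part and then by imaginary part. Let $t^\ell v$ be the leading term of $p_\alpha$. If two exponents in the sum add up to $2\alpha$, both equal $\alpha$. Hence the coefficient of $t^{2\ell}e^{2\alpha t}$ in $\varphi$ is $(Z_0v)^{\mathsf T}Z_0v$, which is nonzero by Assumption 2. This contradicts the linear independence of the functions $t^je^{\beta t}$.

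**Step 2: a fixed word is not resonant for small $h$.** Fix a word with product $P$, and let $\Sigma=\kappa_0+\dots+\kappa_{r-1}$. Define operators on $\mathbb S^n$ by

$$
T_h(X)=P^{\mathsf T}XP,\qquad L_h=\frac{T_h-\mathrm{id}}{h\Sigma}.
$$

Assumption 1 gives $M(\kappa)=I+\kappa hA_{cl}+O(h^2)$. Therefore, as $h\to0$,

$$
P\to I,\qquad L_h\to L,\qquad N(\kappa_0)\to-\sigma^2R .
$$

Consider the equations

$$
x^{\mathsf T}T_h^j(N(\kappa_0))x=0,\qquad 0\le j<m, \tag{7}
$$

which follow from (3). Since $L_h^j$ is a polynomial of degree $j$ in $T_h$, they imply $x^{\mathsf T}L_h^j(N(\kappa_0))x=0$ for $j<m$. If (7) had complex unit solutions along a sequence $h\to0$, a limit point would contradict Step 1. So there is $h_1\in(0,\bar h)$ at which $P$ is nonsingular and (7) has no nonzero complex solution.

**Step 3: countability.** Apply Theorem 1 to the $m$ matrices in (7), and select one of its polynomials that is nonzero at $h_1$. Multiply it by $\det P$ and call the result $g(h)$.

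This is an integer polynomial in $\sigma$ and the entries of $\Phi,\Gamma,Z$, so it is analytic on $(0,\bar h)$. It vanishes whenever the word makes $h$ resonant, and $g(h_1)\ne0$. Its zeros are therefore isolated. There are countably many words, so $\mathcal H$ is countable.

**Step 4: algebraic periods.** Under Assumption 3, $e^{A_ph}=\sum_\alpha e^{\alpha h}\Pi_\alpha$, where the eigenvalues $\alpha$ and the entries of the spectral projectors $\Pi_\alpha$ are algebraic. Moreover, $\int_0^he^{A_pt}dt=A_p^{-1}(e^{A_ph}-I)$. The same holds for $A_0$. Collecting terms gives

$$
g(h)=\sum_ic_ie^{\beta_ih},
$$

with distinct algebraic $\beta_i$ and nonzero algebraic constants $c_i$. The sum is nonempty because $g(h_1)\ne0$. For algebraic $h>0$, the numbers $\beta_ih$ are distinct and algebraic, so $g(h)\ne0$ by Theorem 2. ∎

*Genericity in Remarks 2 and 3.* An eigenvector $v$ with eigenvalue $\alpha$ satisfies $v^{\mathsf T}L^j(R)v=(2\alpha)^jv^{\mathsf T}Rv$. Assumption 2 is thus equivalent to the conclusion of Step 1, and by Theorem 1 it fails exactly on an algebraic set of data. This set is proper. To see this, take $B_p,B_0,D_0$ zero, $\operatorname{diag}(A_p,A_0)$ diagonal with distinct entries, and $C_p,C_0$ without zero columns.

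For Remark 3, apply Steps 1–3 to these data, and view $g$ as an analytic function of $(hA_p,hB_p,C_p,A_c,B_c,C_c,D_c)$. It is nonzero at one point, so its zero set has measure zero. So does the union of these sets over all words.

## D Proof of Lemma 4

Since $h$ is nonresonant, every $M(\kappa)$ is invertible.

**Step 1: inter-sample times are bounded.** If $\bar\kappa<\infty$, put $\kappa_{\max}=\bar\kappa$. If $\bar\kappa=\infty$, we claim that, for some $\kappa_{\max}$, no $\chi\ne0$ has $\eta_0(F_0^k\chi)\le0$ for all $0\le k<\kappa_{\max}$.

Otherwise, compactness gives a unit vector $\chi=(x,\hat z)$ for which these inequalities hold for all $k$. Then $F_0^k\chi$ is a nominal solution, so it tends to zero. Its held component is constant, so $\hat z=0$ and $x\ne0$. The inequalities become $(1-\sigma^2)|Z\Phi^kx|^2\le0$. Hence $Z\Phi^kx=0$ and $M(1)^kx=\Phi^kx$ for all $k$. This gives (3) for the word $(1)$, a contradiction.

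In both cases, every nonzero relaxed solution transmits. If $\xi=0$ at that transmission, the solution is zero afterwards. Otherwise it continues as a solution issuing from a nonzero $x$, with all inter-sample times at most $\kappa_{\max}$. In particular, $\kappa_*\le\kappa_{\max}$.

**Step 2: a compact model.** Let $\Omega$ be the set of sequences $(u_b,\kappa_b)_{b\in\mathbb N_0}$, with $|u_b|=1$ and $\kappa_b\in\{1,\dots,\kappa_{\max}\}$, such that

$$
\begin{aligned}
&u_{b+1}=M(\kappa_b)u_b/|M(\kappa_b)u_b|,\\
&u_b^{\mathsf T}N(j)u_b\le0\quad\text{for }1\le j<\kappa_b,\\
&u_b^{\mathsf T}N(\kappa_b)u_b\ge0\quad\text{or}\quad\kappa_b=\bar\kappa .
\end{aligned}
$$

The conditions are closed, so $\Omega$ is compact in the product topology. The shift $S$ maps $\Omega$ continuously into itself.

By Step 1, every relaxed solution issuing from $x\ne0$ defines a point of $\Omega$ through $u_b=\xi(k_b)/|\xi(k_b)|$ and $\kappa_b=k_{b+1}-k_b$, where $k_0=0$ and $\xi(0)=x$.

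Set $t_b=1$ if $u_b^{\mathsf T}N(\kappa_b)u_b=0$, and $t_b=0$ otherwise. A point with all $t_b=0$ follows the strict rule (1). It therefore represents the nominal solution issuing from $u_0$.

**Step 3: every invariant measure is carried by nominal solutions.** Call $(\kappa_b,t_b)_{b\ge0}$ the *itinerary* of a point. Fix an invariant measure. Each finite prefix of an itinerary defines a Borel set, and there are countably many prefixes. By Poincaré recurrence, almost every point has an itinerary in which every prefix occurs again at a positive time.

Take such a point and suppose that $t_0=1$. Let $P_0=I$ and $P_b=M(\kappa_{b-1})\cdots M(\kappa_0)$, and define

$$
\mathcal V=\{x\in\mathbb R^n:\ x^{\mathsf T}P_b^{\mathsf T}N(\kappa_b)P_bx=0\text{ for all }b\text{ with }t_b=1\}.
$$

Then $u_0\in\mathcal V$. The defining matrices lie in the finite-dimensional space $\mathbb S^n$. So, for some $\ell\geq1$, the equations with $b<\ell$ already define $\mathcal V$.

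Choose $r\ge1$ with $(\kappa_{r+b},t_{r+b})=(\kappa_b,t_b)$ for all $b<\ell$. For these $b$ we have $P_{r+b}=P_bP_r$. Let $x\in\mathcal V$, and let $b<\ell$ have $t_b=1$. Then $t_{r+b}=1$, and the equation of index $r+b$ for $x$ is exactly the equation of index $b$ for $P_rx$. Therefore

$$
P_r\mathcal V\subseteq\mathcal V .
$$

Since $t_0=1$, it follows that $(P_r^ju_0)^{\mathsf T}N(\kappa_0)P_r^ju_0=0$ for all $j\in\mathbb N_0$. This is (3) for the word $(\kappa_0,\dots,\kappa_{r-1})$, which contradicts nonresonance.

Hence $t_0=0$ almost everywhere. By invariance, almost every point has $t_b=0$ for all $b$, and so represents a nominal solution.

**Step 4: conclusion.** For (a), take the continuous function $f=\log|M(\kappa_0)u_0|-\kappa_0\log\lambda$. Along a relaxed solution issuing from $x\ne0$,

$$
f_b=\log\big(\lambda^{-k_b}|\xi(k_b)|/|x|\big).
$$

By Step 3 and the hypothesis, $f_b\to-\infty$ almost everywhere for every invariant measure. Lemma 1 gives $q$ with $\max_\Omega f_q<0$. Splitting sums into blocks of length $q$ shows that $f_b\to-\infty$ on all of $\Omega$.

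For $k_b<k\le k_{b+1}$, we have $k-k_b\le\kappa_{\max}$, and $|\chi(k)|$ is at most a fixed multiple of $|\xi(k_b)|$. Together with Step 1, this shows that every relaxed solution is $\lambda$-convergent.

For (b), take $f=\kappa_*-\vartheta-\kappa_0$, so that $f_b=b(\kappa_*-\vartheta)-k_b$. By the definition of $\kappa_*$, this tends to $-\infty$ along every nominal solution issuing from a nonzero state. Step 3 and Lemma 1 give $q$ with $f_q<0$ on $\Omega$, that is, $k_q>q(\kappa_*-\vartheta)$. ∎
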